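# THE PSEUDOCONCAVE FUNCTIONS THAT FINITE ALGORITHMS CAN MAXIMIZE ON POLYTOPES: A CLASSIFICATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

This paper determines which objectives can be maximized exactly on all polytopes by finitely many arithmetic operations, comparisons and root extractions. The objectives considered are pseudoconcave and real analytic on an open convex semialgebraic subset of $\mathbf R^n$, $n\geq32$, and their bordered Hessian is nonsingular somewhere. Such a function has a finite algorithm only if it depends on its argument through one quadratic and at most four affine functions. The number four is sharp.

Necessary and sufficient conditions are given for three sets of operations. Arithmetic alone handles exactly the functions of a ratio $Q/l^2$, with $Q$ quadratic and $l$ affine. With square roots, or with arbitrary roots, the criterion is that a variety formed from the slopes of the level sets has degree at most 2, or at most 4, or belongs to one exceptional family of ruled surfaces.

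The paper gives the algorithm, the Galois theory that limits all algorithms, and an application: mean minus a power $\theta\geq1$ of standard deviation can be maximized by radicals for exactly twelve values of $\theta$.

**1.** Von Hohenbalken [10] proposed simplicial decomposition as a finite method for maximizing a pseudoconcave function on a polytope. Its finiteness rests on a hypothesis about the objective: the first order conditions on affine subspaces must be solvable in closed form. His examples were the pseudoconcave quadratics and the criterion $cx-\gamma(xCx)^{1/2}$. We ask which other functions can be maximized exactly, by this or any other finite method.

Throughout, $\Omega\subset\mathbf R^n$ is open, convex and semialgebraic. The function $f:\Omega\to\mathbf R$ is real analytic and pseudoconcave, and its bordered Hessian is nonsingular somewhere.

A *finite algorithm* for $f$ receives the vertices of an arbitrary polytope $X\subset\Omega$ and stops with a maximizer of $f$ on $X$. It may store finitely many real constants, do arithmetic and compare numbers. We consider three cases: (a) no roots, (b) square roots, (c) roots of all orders. Roots of complex numbers are allowed and are delivered as real and imaginary parts. Our impossibility results remain true if the algorithm may branch on arbitrary tests, such as comparisons of values of $f$.

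A *representation of order $\rho$* is an identity, valid on some open subset of $\Omega$,

$$f(x)=F(l_1(x),\dots,l_\rho(x),Q(x)),\qquad F(\tau z,\tau^2u)=F(z,u).$$

Here the $l_i$ are linearly independent affine functions, one of which may be the constant 1, $Q$ is a polynomial of degree at most 2, and $F$ is analytic. The *slope variety* $\Sigma\subset\mathbf P^{2\rho-1}$ is the complex Zariski closure of the set of points $(z:\mu)$ with $\mu=F_z/F_u$.

Give $\mathbf C^{2\rho}$ the symplectic form $\omega=\mu z'-\mu'z$. A line $\ell\subset\mathbf P^3$ is *Legendrian* if it equals its $\omega$-orthogonal $\ell^\omega$. A ruled surface is a *twin surface* if, for its general ruling $\ell$, the line $\ell^\omega$ is a different ruling.

**Theorem 1.1.** *Let $n\geq32$ and let $f$ be as above. Then $f$ has a finite algorithm*

(a) *without roots if and only if it has a representation of order 1, that is, it is a function of $Q/l^2$;*

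(b) *with square roots if and only if it has a representation of order $\rho\leq2$ for which $\dim\Sigma=\rho$, and $\Sigma$ has degree at most 2 or is a twin surface of degree 4;*

(c) *with arbitrary roots if and only if it has a representation of order $\rho\leq4$ for which $\dim\Sigma=\rho$, and $\Sigma$ has degree at most 4 or is a twin surface of degree 6 or 8.*

No algebraic form is assumed for $f$. The quadratic $Q$ is a conclusion, so in high dimension every exactly solvable objective of this kind is a mean–variance criterion in a broad sense. Some lower bound on $n$ is necessary (Section 6), but we do not claim that 32 is the least one.

Earlier work supplies solvable classes or treats prescribed families. The ratios in (a) are Davidon's conic functions [5]. Lukšan [14] gave finitely terminating unconstrained methods for functions of one quadratic and one linear function. Fabinger and Weyl [7] studied functional forms in one variable whose optimality conditions are solvable by radicals. Bajaj [1] used Galois theory to exclude exact algorithms for particular geometric problems. Nie and Ranestad [15] computed algebraic degrees for generic polynomial data, and Esterov and Gusev [6] classified the supports for which a generic polynomial system is solvable by radicals. Slot, Steurer and Wiedmer [17] treat approximate convex polynomial programming and give examples with irrational solutions.

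On the geometric side, part (a) is close to Jouanolou's classification of foliations of degree one [12], and Galois properties of Gauss maps of foliations are studied in [2]. We follow Harris [9] (see also [16]) in combining transitivity with a permutation of small support. The uniform position principle does not apply directly, since first order conditions are special linear sections. The twin surfaces show that its conclusion can fail here.

**Notation.** Put $N=n+1$ and $V=\mathbf C^N$. We homogenize, so that $f$ has degree 0, the $l_i$ are linear forms and $Q=\frac12B(x,x)$. Affine subspaces become points $M$ of a Grassmannian $G=\mathrm{Gr}(m,V)$. The derivatives $\xi=f'$, $f''$, $f'''$ at $x$ are multilinear forms, and

$$\xi x=0,\qquad f''(x,\cdot)=-\xi,\qquad f'''(x,\cdot,\cdot)=-2f''.\tag{1}$$

The bordered Hessian is nonsingular exactly where $f''$ is.

On $W=V\oplus V^*$ put $\omega((x,\xi),(y,\eta))=\xi y-\eta x$ and $\varphi(x,\xi)=\xi x$. "Isotropic" and $\Lambda^\omega$ refer to $\omega$, while "null" means $\varphi=0$. For $w=(x,\xi)$ put $\bar w=(x,-\xi)$, and call $\tau\cdot w=(\tau x,\xi/\tau)$ a *rescaling*. We write $M^\sharp=M\oplus M^\perp$, where $M^\perp$ is the annihilator. For a curve of subspaces $J_t\subset W$, differentiation gives a linear map $\partial:J_t\to W/J_t$, and $J_t^+\supset J_t$ is the preimage of its image.

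A *flag* is a null pair $p=(x,\xi)$ with $x,\xi\neq0$, each taken up to a factor. The subspaces with $x\in M\subset\ker\xi$ form a Grassmannian $G_p$ of codimension $n$ in $G$.

A *gradient variety* is an irreducible variety $S$ of flags that, near its general point, consists of the flags $(x,f'(x))$ of a holomorphic function of degree 0 with nonsingular $f''$. For $2\leq m\leq n$ the variety
$$I=\{(p,M):p\in S,\ M\in G_p\}$$
is irreducible of dimension $\dim G$. For general $p$, the map $I\to G$ is unramified at $(p,M)$ exactly when $f''$ is nonsingular on $M/x$. Its fibre over $M$ consists of the *critical flags* of $M$. Its degree is $d_m$ and its Galois group, or equivalently its monodromy group [9], is $\mathcal G_m$.

Let $\mathcal C$ be the class of trivial groups, 2-groups or solvable groups in cases (a), (b), (c) respectively. An algebraic function is *admissible* if its Galois group is in $\mathcal C$, that is, if it has a formula in the permitted roots. We use the theorems of Bertini and Kleiman [13] freely.

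**2.** We first prove sufficiency. Let $N\geq33$, and take a representation of order $\rho\leq15$ with $\dim\Sigma=\rho$. Let $V_0$ be the common kernel of the $l_i$.

Since $f''$ is nonsingular, $B$ maps $V_0$ injectively to $V^*$. On $V_0\cap\ker\xi$ we have $f''=F_uB$, and this form is definite at a general real point. So $B$ has corank at most 1 on $V_0$. The next lemma uses only these two properties of $B$, and holds for complex $f$ as well.

Put $T=\{(v,Bv):v\in V_0\}$. Then $T^\omega$ consists of the vectors $(x,Bx+\mu l)$. The map
$$\pi(x,Bx+\mu l)=(l(x),\mu)$$
has kernel $T$ and preserves $\omega$. It sends $(x,f'/F_u)$ into the cone $\hat\Sigma$ over $\Sigma$. The null vectors in $\pi^{-1}(\hat\Sigma)$ form a family of irreducible quadrics over $\hat\Sigma$, of total dimension $N$. Their flags therefore form a gradient variety $S$, the closure of the set of flags of $f$.

**Lemma 2.1.** *For general $M$, $\pi$ maps $M^\sharp\cap T^\omega$ isomorphically onto a Lagrangian subspace $\bar M$. Each critical flag goes to a point where $\bar M$ meets a smooth branch of $\Sigma$ transversally. Moreover $d_{16}=\deg\Sigma$, and $\mathcal G_{16}$ is the monodromy group of the intersection of $\Sigma$ with a general Lagrangian subspace.*

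**Proof.** The flags in $T$ depend on fewer than $n$ parameters, so $M^\sharp\cap T=0$. This gives the first statement. A tangent vector of the branch that lies in $\bar M$ lifts to a vector $v\in M$ with $f''(v,M)=0$, and such a $v$ is a multiple of $x$. This gives transversality.

Let $m=16$ and fix a general Lagrangian subspace $\mu=Hz$, with $H$ symmetric. The subspaces $M$ with this image are the sums $\operatorname{im}Z\oplus M_0$, where

- $Z:\mathbf C^\rho\to V$ is linear with $l\circ Z=\mathrm{id}$ and $B(Zz,Zz')=-H(z,z')$;
- $M_0$ is a $B$-nonsingular subspace of $V_0$, of dimension $16-\rho$, that is $B$-orthogonal to $\operatorname{im}Z$.

The conditions on $Z$ prescribe a general Gram matrix for at most 15 vectors in a nonsingular space of dimension at least 17. If $B$ is singular on $V_0$, the remaining equations are linear in the components along its kernel. So the maps $Z$ form a nonempty irreducible variety. The space available for $M_0$ is nonsingular of dimension $N-2\rho\geq16-\rho$.

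Thus $M\mapsto\bar M$ is dominant with irreducible general fibre, and pulling back by it preserves monodromy groups. Finally, every point of $\Sigma\cap\bar M$ lifts to a critical flag. ∎

The procedure for data in general position is as follows. Only finiteness is at issue, so we enumerate simplices. Let $L$ be the set of unconstrained maximizers of $f$. It is convex, so by analyticity it is empty or the intersection of $\Omega$ with an affine subspace.

*Initial step.* If $X$ meets $L$, return a point of $X\cap L$. Otherwise list the simplices spanned by vertices of $X$, and take the vertices as candidates.

*Basic step 1.* For the affine hull $M$ of each simplex of dimension $1,\dots,n-1$, compute $\bar M$.

*Basic step 2.* Compute $\Sigma\cap\bar M$.

(a) If $\deg\Sigma\leq4$, this takes one equation of that degree.

(b) If $\Sigma$ is a twin surface of degree $2e$, note that a Legendrian line meets $\ell$ exactly when it meets $\ell^\omega$. Solve an equation of degree $e$ for the pairs of rulings, and then a quadratic equation.

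*Basic step 3.* Lift these points to $M$ through $\pi$. Return a real candidate $x\in X$ with $f'(x)(\hat x-x)\leq0$ for all vertices $\hat x$ of $X$.

**Theorem 2.2.** *The conditions in Theorem 1.1 are sufficient, for all polytopes in $\Omega$.*

**Proof.** On $\Omega\setminus L$ the unit normal to the level sets is analytic and algebraic, hence semialgebraic [3, ch. 8]. So the test in step 3 is decidable by arithmetic and comparisons, and by pseudoconcavity it characterizes maximizers. By Carathéodory's theorem it suffices to find, for simplices, finitely many formulas one of which always gives a maximizer.

We use a specialization principle. Let $g$ be bounded and semialgebraic on an open set in $\mathbf R^s$, and piecewise admissible on a dense open subset. Let $\tilde g(y)$ be the iterated limit of $g(y+\varepsilon)$ as the coordinates of $\varepsilon$ decrease to 0 one after another. *Then $\tilde g$ is given everywhere by finitely many permitted formulas.*

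Indeed, let $y$ range over a Zariski dense piece of an irreducible variety $Y$. Then $g(y+\varepsilon)$ lies in a Galois extension of $\mathbf C(Y)(\varepsilon)$ with group in $\mathcal C$. The limit is its residue at a valuation whose residue field on $\mathbf C(Y)(\varepsilon)$ is $\mathbf C(Y)$. The group of the residue extension is a subquotient, so it lies in $\mathcal C$. This gives a formula outside a set of smaller dimension, and induction on dimension completes the argument.

By step 2, the points of $\Sigma$ on a general Lagrangian subspace are admissible. A transversal intersection point depends continuously on the subspace. So the principle and Lemma 2.1 show that the critical points on a general $M$ are admissible. Hence the lexicographically least maximizer on a general simplex is piecewise admissible. Apply the principle again to this maximizer as a function of the vertices. A limit of maximizers is a maximizer, so all simplices are covered. ∎

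**3.** We turn to necessity. This section shows that a finite algorithm bounds the number of complex critical points.

**Lemma 3.1.** *If $f$ has a finite algorithm, the closure of its set of flags is a gradient variety, and $\mathcal G_m\in\mathcal C$ for $2\leq m\leq n$.*

**Proof.** Take a point where $f''$ is nonsingular, and a small simplex with $m$ vertices that is tangent to the level set there and has the point in its relative interior. For nearby vertex lists $y$ the maximizer $x^*(y)$ is unique and analytic, and it is critical on the affine hull.

Let $k_0$ be the algebraic closure of the field generated by the stored constants. It is countable. For a residual set of $y$ the coordinates are algebraically independent over $k_0$. For these $y$, each coordinate of $x^*(y)$ is a root of one of countably many polynomials over $k_0(y)$ with group in $\mathcal C$. By Baire's theorem and analyticity, one such equation holds identically. So $x^*$ is admissible.

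For $m=n$ this says that the point of contact depends algebraically on the tangent hyperplane. The closure $S$ therefore has dimension $n$, and by Frobenius' theorem it is a gradient variety. For $m\geq2$, distinct critical flags of a general $M$ have distinct points $x$. Since $\mathbf C(y)$ is purely transcendental over $\mathbf C(G)$, we get $\mathcal G_m\in\mathcal C$. ∎

In the rest of this section $S$ is any gradient variety, $8\leq m\leq N-8$, $d=d_m$ and $\mathcal G=\mathcal G_m$. We say that two critical flags *merge at a fold* if they coalesce at a general point of the divisor in $I$ where $f''$ is singular on $M/x$.

**Theorem 3.2.** *Let $\mathcal G$ be solvable and $d\geq2$. Then either*

(i) *$\mathcal G$ is primitive and $d\leq5$, with $d\leq4$ if the level sets lie in quadrics; or*

(ii) *$d\in\{4,6,8\}$, the critical flags fall into pairs that $\mathcal G$ permutes primitively, and two flags that merge at a fold do not form a pair.*

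We need three lemmas. The first is a standard argument of Lefschetz type.

**Lemma 3.3.** *A generically finite cover of a Grassmannian, or of a Lagrangian Grassmannian, has the same monodromy group over a general line as over the whole space.*

**Proof.** Let the cover be unbranched outside a hypersurface $\Delta$. Consider the pairs consisting of a line transversal to $\Delta$ and a point of it outside $\Delta$. The lines through a point form an irreducible family, so the fundamental group of the space of pairs maps onto that of the complement of $\Delta$. The space of pairs is a fibre bundle over the space of lines, so the image of the fundamental group of a fibre is normal. This image contains a meridian of each component of $\Delta$. The ambient space is simply connected, so these meridians generate the whole group normally. ∎

For $\Lambda\subset W$ of dimension $N$, let $\delta_\Lambda(M)$ be the determinant of $\Lambda\to W/M^\sharp$. It has degree 2 in the Plücker coordinates. Its zero set $D_\Lambda$ is unchanged if $\Lambda$ is rescaled or replaced by $\Lambda^\omega$. If $\Lambda$ is the graph of a symmetric form $Q$, then $\delta_\Lambda=\det Q|_M$.

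Call $\Lambda$ *regular* if it contains an isotropic subspace, of codimension at most 4 in $\Lambda$, on which $\varphi$ is nonsingular.

**Lemma 3.4.** (a) *Let $\Lambda$ be regular. Then $\delta_\Lambda$ is irreducible. Outside a set of codimension 3 in $G$, the divisor $D_\Lambda$ is smooth and $\Lambda\cap M^\sharp$ is spanned by one flag. This holds already for $7\leq m\leq N-7$.*

(b) *If $Q$ is nonsingular and $p=(x,\xi)$ is a flag with $Qx$ not proportional to $\xi$, then $\det Q|_M$ is nonzero and irreducible on $G_p$.*

**Proof.** (a) The spaces $\Lambda\cap V$, $\Lambda\cap V^*$ and the radical of $\varphi$ on $\Lambda$ have dimension at most 4. So $M^\sharp$ meets them only in codimension at least 3. The remaining null points of $\mathbf P\Lambda$ form an irreducible variety of dimension $N-2$, and each imposes $N-1$ conditions on $M$. Thus $D_\Lambda$ is an irreducible divisor. The null planes in $\Lambda$ depend on $2N-7$ parameters, and each remaining one imposes $2N-4$ conditions.

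Suppose $p=(x,\xi)$ spans $\Lambda\cap M^\sharp$ and $p^*=(x^*,\xi^*)$ spans $\Lambda^\omega\cap M^\sharp$. Then the differential of $\delta_\Lambda$ is a nonzero multiple of $x\otimes\xi^*+x^*\otimes\xi$. This vanishes only if $p^*$ is proportional to $\bar p$, which puts $p$ in the radical.

(b) Put $P=\langle(x,0),(0,\xi)\rangle$. The graph meets $P$ trivially, so it reduces to a Lagrangian subspace of $P^\omega/P$ on which $\varphi$ has corank at most 2. Apply (a) to this subspace, with $\ker\xi/x$ in place of $V$. ∎

**Lemma 3.5.** *Let $J_t$ be a curve of isotropic subspaces of dimension $N-1$ on which $\varphi$ has corank at most 1. Suppose that $J_t^+$ has dimension $N$ and is not constant, and that the flags of the $J_t$ fill an open part of an irreducible variety $E$.*

(a) *Let $J'$ have dimension $N-1$, with $\varphi$ of rank at least 5 on it. If the flags of $J'$ lie in $E$ and include a general flag of a general $J_t$, then $J'$ is a rescaling of $J_t$.*

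(b) *If $\partial$ has rank at most 1 on $\tau(t)\cdot J_t$, then $\tau$ is constant.*

**Proof.** Write $J=J_t$. A vector of $J\cap\bar J$ lies in the radical of $\varphi$ on $J$, so $\dim(J\cap\bar J)\leq1$. This gives (b), because varying $\tau$ adds a multiple of $\bar w$ to $\partial w$.

The space $J^{++}$ has dimension $N+1$. A general null $q\in J$ has $\bar q\notin J^{++}$ and $\partial\partial q\neq0$ in $W/J^+$. Near $q$, the vectors representing flags of $E$ are therefore uniquely of the form $e^\theta\cdot w$, with $w$ null in some $J_t$.

Write a straight line $q+\varepsilon v$ of such vectors in this form. Differentiating with respect to $\varepsilon$ at 0 gives

$$w'=v-\theta'\bar q\in J^+,\qquad w''=-2\theta'\bar v-\theta''\bar q+\theta'^2q\equiv t'^2\,\partial\partial q\pmod{J^+}.$$

If $\theta'\neq0$, then $v\in J^++\langle\bar q\rangle$ and $\bar v\in J^{++}+\langle\bar q\rangle$. This confines $v$ to a subspace of dimension at most 6. If $\theta'=0$, then $t'=0$.

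Rescale $J'$ so that it contains $q$. The lines through a general point of its null cone form an irreducible family that spans the tangent space, of dimension $N-2>6$. Hence $\theta$ and $t$ are constant on that cone, which proves (a). ∎

Twice below, $S$ will be foliated by the varieties of flags of regular subspaces $\Lambda_t$. The leaves are then the fibres of a rational map from $S$ to a smooth projective curve $\Gamma$. By Lemma 3.4, $I$ is birational to a hypersurface $\delta(t,M)=0$ in $\Gamma\times G$. Every fibre $D_t$ of this hypersurface is a divisor of degree 2, and $D_t=D_{\Lambda_t}$ for general $t$. The critical flags of a general $M$ correspond to the $d$ roots of $\delta(\cdot,M)$.

**Proposition 3.6.** *If the level sets lie in quadrics and $d\geq2$, then $\mathcal G$ is doubly transitive. It contains a 3-cycle or a nontrivial element that moves at most $d/2+1$ flags.*

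**Proof.** Let $Q_t$ be the quadrics, so that $\delta=\det Q_t|_M$. Fix a general flag $p$. All roots of a general $M\in G_p$ are general points of $\Gamma$. By Lemma 3.4(b), only the root belonging to $p$ is constant on $G_p$, and the others form one irreducible family. So $\mathcal G$ is doubly transitive.

Let $t$ be general. If $x$ spans the kernel of $Q_t|_M$, then $\partial_t\delta$ is a nonzero multiple of $\dot Q_t(x,x)$. So ramification occurs at the flags over
$$Y_t=\{Q_t=\dot Q_t=0\}.$$
Every divisor on $Q_t$ is cut out by a hypersurface. Hence either $Y_t$ is reduced, or $\dot Q_t\equiv L_t^2$ modulo $Q_t$ for a linear form $L_t$.

In both cases we shall see that $\delta(\cdot,M)\not\equiv0$ for general $M\in G_p$, when $p$ lies over a general point of a component of $Y_t$. So each such component gives a branch divisor in $G$ as $t$ varies. We claim:

(∗) No single $D_{t_1}$ contains all these branch divisors.

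Otherwise, along a component with ramification index $e$, the restriction of $\delta(t_1,\cdot)$ to $D_t$ vanishes to order at least $e$, whereas $\partial_t\delta$ vanishes to order $e-1$. Both have degree 2, so $\delta(t_1,\cdot)$ vanishes on $D_t$ for every general $t$. This is absurd.

*Case 1: $Y_t$ is reduced.* A general line $\ell$ on $Q_t$ meets $Y_t$ in two distinct points $x_1,x_2$, with flags $p_1,p_2$. Take a general $M\in G_{p_1}\cap G_{p_2}$. The kernel of $Q_t|_M$ is $\ell$, and $\dot Q_t$ is nonsingular on $\ell$. So $t$ is a root of multiplicity exactly 2.

Let $B_i$ be the divisor of roots common to all $M\in G_{p_i}$. It contains $t$ exactly twice. For general $M\in G_{p_i}$ the remaining roots are simple, by Lemma 3.4(b). A small general loop around such an $M$ therefore moves at most $\deg B_i$ roots. It exchanges the two roots near $t$, since $D_t$ is smooth at $M$. If $B_1$ and $B_2$ meet only at $t$, then $\deg B_1+\deg B_2\leq d+2$, and we are done.

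Suppose they have another common point $t_1$. Locally $t_1$ is a function of $x_1$ and also a function of $x_2$, on the hypersurface $Q_t(x_1,x_2)=0$. If it were not constant, its level sets would be two mutually $Q_t$-orthogonal cones of dimension $N-3$, which is impossible. So $t_1$ depends only on $t$, and $D_{t_1}\supset G_p$ for every $p$ over $Y_t$.

By (∗), $t_1$ varies with $t$, so $Q_{t_1}$ is nonsingular. By Lemma 3.4(b), $Y_t$ consists of eigenvectors of $Q_t^{-1}Q_{t_1}$. Each component of $Y_t$ spans at least a hyperplane, so there is only one eigenvalue on $Y_t$. As $Y_t$ spans $V$, we get $t_1=t$, a contradiction.

*Case 2: $\dot Q_t=L_t^2$, after multiplying $Q_t$ by a scalar.* If $L_t$ has constant direction, the quadrics form a pencil $Q+tL^2$ and $d=1$. Otherwise the spaces
$$J_t=\{(x,Q_tx):L_tx=0\}$$
satisfy the hypotheses of Lemma 3.5, and $J_t^+$ is the graph of $Q_t$.

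For general $x\in Y_t$ we have
$$Q_{t+\varepsilon}(x,x)=\tfrac13(\dot L_tx)^2\varepsilon^3+O(\varepsilon^4),\qquad (Q_{t+\varepsilon}-Q_t)x=O(\varepsilon^2).$$
Taking a Schur complement shows that $t$ is a root of multiplicity exactly 3 for general $M\in G_p$. The branch divisor $\Delta$ is tangent to $D_t$ at $M$, so its conormal is $x\otimes\xi$.

Let $t_1$ be any multiple root along $\Delta$. By (∗) it is not constant. The conormal then shows that it has the same flag $p$. By Lemma 3.5, $J_{t_1}^+$ is a rescaling of $J_t^+$, so $t_1=t$. The monodromy around $\Delta$ is a 3-cycle. ∎

**Proposition 3.7.** *Suppose the level sets do not lie in quadrics, and let $p,p'$ merge at a fold. Then $\mathcal G$ contains the transposition $(p\,p')$ or its product with one disjoint transposition. In every system of more than one block of imprimitivity, $p$ and $p'$ lie in different blocks.*

**Proof.** *Step 1: the fold.* Let $R\subset I$ be the irreducible divisor where $f''$ is singular on $M/x$. It cuts out a reduced divisor of degree 2 on a general $G_p$. At a general point of $R$ the kernel is spanned by a general vector $u$ with $\xi u=f''(u,u)=0$.

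A hypersurface of dimension at least 2 lies in a quadric if its second fundamental form is nonsingular and its cubic form vanishes on all asymptotic directions [8]. Hence $f'''(u,u,u)\neq0$. So $I\to G$ has a simple fold along $R$, and $R$ maps onto a divisor $\Delta$. Differentiating $\xi u=0$ along $R$ shows that the conormal of $\Delta$ is

$$\nu=x\otimes f''u+u\otimes\xi\in M\otimes M^\perp.\tag{2}$$

*Step 2: blocks.* A system of blocks corresponds to an intermediate finite normal cover $I'\to G$. If $p,p'$ lie in one block, then $I'\to G$ is unramified at the image of a general point of $R$.

A general line in $G_p$ lifts to $I$, and the lift meets the ramification only at such points. So the line lifts to the unramified part of $I'$, and then so do all nearby lines. By Lemma 3.3, $I'$ has degree 1.

*Step 3: other ramified points.* Consider another ramified point of the normalization of $I$ over a general $M\in\Delta$. Let $q=(y,\eta)$ be its flag, and let $E\subset S$ be the closure of these flags as $M$ varies. Since $S$ is smooth at $p$, we have $q\neq p$.

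If $E=S$, the point is a general point of $R$. Otherwise a dimension count gives $\dim E=n-1$ and $G_q\subset\Delta$. In either case $\nu\in y\otimes M^\perp+M\otimes\eta$. The tensor (2) has rank 2 and is unchanged when a multiple of $x$ is added to $u$. So we may write

$$y=u+hx,\qquad\eta=f''y.$$

The form $\eta\,dy$ is integrable on $S$, and hence on all its subvarieties. Differentiating $f''(y,y)=0$ gives $2\eta\,dy=-f'''(y,y,dx)$. This form is nonzero and vanishes when $x$ is fixed, so its local first integral $t$ is a function of $x$ alone. Thus

$$f'''(y,y,\cdot)\ \text{ is a nonzero multiple of }dt.\tag{3}$$

By (1) and (3),

$$f'''(u,u,v)=4h\,f''(u,v)\qquad(v\in\ker\xi\cap\ker dt).\tag{4}$$

Take two local solutions $h,h_1$, with first integrals $t,t_1$. Then $(h-h_1)f''(u,v)=0$ for $v$ in a subspace of codimension at most 3 that depends only on $x$. Since $u$ is general, $h=h_1$. So all other ramified points have the same flag $q$, and the foliation $dt=0$ is single-valued on $S$.

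If $E=S$, there is exactly one such point. It is a fold, and the proof is complete. Assume from now on that $\dim E=n-1$.

*Step 4: a normal form.* Fix $x$. By (4), $h$ is a rational function of degree one on the cone $f''(u,u)=0$ in $\ker\xi$, regular outside a subspace of dimension at most 2. The cone is normal, so $h$ is linear. Thus $y$ ranges over the cone $f''(y,y)=0$ in $H_0=\ker h$. This hyperplane of $\ker\xi$ is complementary to $x$, so $f''$ is nonsingular on it.

By (3), for $v\in\ker dt$ the form $f'''(\cdot,\cdot,v)$ equals $\alpha(v)f''$ on $H_0$, with $\alpha$ linear. Symmetry of $f'''$ forces $\alpha=0$ on $H_0\cap\ker dt$. Since $f'''(y,y,y)\neq0$, $dt$ does not vanish on $H_0$, and we can extend $\alpha$ to $V$ with $\alpha(H_0)=0$. Using symmetry again, we get

$$f'''(y,y',v)=f''(y,y')\,\alpha(v)+c\,dt(y)\,dt(y')\,dt(v)\tag{5}$$

for $y,y'\in H_0$ and $v\in V$, where $c\neq0$.

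The form $\alpha$ is closed. To see this, take a vector field $y$ in $H_0\cap\ker dt$ with $f''(y,y)=1$. Then $\alpha=f'''(y,y,dx)$, and $d\alpha$ is twice the alternation of $f'''(y,dy,dx)$. Split $dy$ along $H_0$, $x$ and a further vector orthogonal to $H_0$.

- The first part contributes a multiple of $\alpha\wedge\alpha$, by (5) and $f''(y,dy)=-\alpha/2$.
- The second contributes a multiple of $f''(y,dx)$, by (1).
- The third does too, since its coefficient is proportional to $\xi\,dy=-f''(y,dx)$.

So $d\alpha$ is divisible by $f''(y,dx)$ for every such $y$, and hence vanishes. Write $\alpha=d\log\lambda$.

*Step 5: the leaves of $t$.* Put
$$p=(x,\xi/\lambda),\qquad\zeta=(0,\xi),\qquad P_x=\{w=(y,f''y/\lambda):y\in H_0\}.$$
The space $P_x$ is isotropic of dimension $N-2$, and it is $\omega$-orthogonal to $p$, $dp$ and $\zeta$. For sections $w,w'$ of $P_x$, (5) and direct differentiation give

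$$\omega(dw,w')=\frac c\lambda\,dt(y)\,dt(y')\,dt,\qquad\omega(p,dw)=0,\qquad\omega(\zeta,dw)=-f''(y,dx).\tag{6}$$

The null vectors $w\in P_x$ lie in the $N$-dimensional variety of vectors representing flags of $E$. Its tangent space at $w$ contains $\bar w$ and a hyperplane of $P_x$. So the derivatives $\partial_vw$, $v\in V$, span at most two dimensions modulo $P_x+\langle\bar w\rangle$.

The functional $\omega(\cdot,w)$ vanishes on $P_x+\langle\bar w\rangle$, and by (6) it vanishes on $\partial_vw$ exactly when $v\in\ker dt$. These last derivatives lie in $P_x^\omega$, which does not contain $\bar w$. They therefore span at most one dimension modulo $P_x$. By the third equation in (6),

$$\partial_vw\equiv f''(y,v)\,g\pmod{P_x}\qquad(v\in\ker dt).$$

The vector $g$ modulo $P_x$ has degree zero in $w$ and is regular outside a line, so it does not depend on $w$. By linearity the congruence holds on all of $P_x$.

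Exterior differentiation along a leaf of $t$ gives $f''(y,dx)\wedge dg\equiv0$ modulo $K=P_x+\langle g\rangle$, for all $y\in H_0$. Hence $K=K_t$ is constant on the leaf. It is isotropic of dimension $N-1$, and $p\in K_t^\omega$.

By (6), the form $\omega(\partial w,w')$ on $K_t$ has rank 1 on the hyperplane $P_x$. So $\partial$ has rank between 1 and 5 on $K_t$. The functional $\omega(p,\partial\,\cdot)$ on $K_t$ vanishes on $P_x$, so it is a multiple of $\omega(\zeta,\cdot)$. As $x$ moves in the leaf, the former functionals span at most 5 dimensions and the latter at least $N-3$. So the multiple is zero, and
$$p\in\Lambda_t:=(K_t^+)^\omega.$$

We have $\dim\Lambda_t\leq N$. The vectors $p$ over the leaf form a null cone of dimension $N-1$. Its tangent space contains the vectors $w$ with $y\in H_0\cap\ker dt$, on which $\varphi$ has rank at least $N-4$. It follows that $\Lambda_t$ has dimension $N$ and is regular, and that the leaf is the variety of its flags. In particular $K_t^+=\Lambda_t^\omega$ is not constant, and Lemma 3.5 applies to $K_t$ and $E$.

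*Step 6: counting.* We can now describe $I$ by $\delta(t,M)=0$. Let $t_1$ be the root belonging to another ramified point over $\Delta$. If $t_1$ were constant, then $\Delta\subset D_{t_1}$. On a general $G_p$ the quadratic form $\delta(t_1,\cdot)$ would then vanish doubly on the divisor of degree 2 cut out by $R$, which is impossible. So $t_1$ is general.

By Lemma 3.4, $q$ spans $\Lambda_{t_1}\cap M^\sharp$. Let $q^*$ span $\Lambda_{t_1}^\omega\cap M^\sharp$. Ramification means $\omega(\partial q,q^*)=0$. This pairing on $\Lambda\times K^+$ has rank 1, with right kernel $K$ and left kernel $\Lambda^-=\ker\partial$. The condition $q^*\in K_{t_1}$ defines the irreducible divisor $R$, which is excluded because $E\neq S$. So $q\in\Lambda^-_{t_1}$, and by a dimension count all flags of $\Lambda^-_{t_1}$ lie in $E$.

By Lemma 3.5, $\Lambda^-_{t_1}$ is a constant rescaling of $K_t$. Hence $\Lambda_{t_1}$ is a rescaling of $K_t^+=\Lambda_t^\omega$. This determines $t_1$ as a function of $t$, and gives $D_{t_1}=D_t$. So there is only one other ramified point, and it is a fold like the first. ∎

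**Proof of Theorem 3.2.** A solvable primitive group is a group of affine maps of a vector space over a prime field $\mathbf F_r$. Its nontrivial elements therefore fix at most $d/r$ points. By Huppert's theorem [11], a solvable doubly transitive group of degree $2^e$ consists of semilinear affine maps of the field with $2^e$ elements. Its nontrivial elements then fix at most $\sqrt d$ points. The solvable primitive groups of degree 8 are doubly transitive.

Suppose the level sets lie in quadrics. For $d\geq5$ these bounds say that every nontrivial element moves more than $d/2+1$ points. Proposition 3.6 then gives $d\leq4$.

Otherwise choose a system of at least two blocks, possibly single points, on which $\mathcal G$ acts primitively. The element in Proposition 3.7 exchanges two blocks and moves at most four points. So the blocks have size 1 or 2.

For size 1, the bounds above give $d\leq5$. For size 2, the element acts on the blocks as a transposition. A primitive group containing a transposition is symmetric, so there are at most four blocks. ∎

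**4.** A bound on the number of critical points produces the quadratic form. The middle of the argument resembles Blaschke's characterization of ellipsoids by plane shadow boundaries.

**Theorem 4.1.** *Let $n\geq32$, and let the flags of $f$ lie in a gradient variety with $d_{16}+d_{17}\leq16$. Then $f$ has a representation of order $\rho\leq15$ whose slope variety has dimension $\rho$ and lies in no hyperplane.*

**Proof.** For a general subspace $A\subset V$ of dimension $k\leq16$, let $Z_A\subset\mathbf PV$ be the set of points of those flags of $S$ that satisfy $\xi|_A=0$. By Bertini's theorem it is irreducible of codimension $k$. Its tangent space at a general $x$ is $\{v:f''(v,A)=0\}$.

Let $k=16$, and take a general $M\supset A$ of dimension 17. A flag with $\xi|_A=0$ and $x\in M$ is critical on $A$ if $x\in A$, and critical on $M$ otherwise. These critical points are nondegenerate, so the intersections are transversal. Thus
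$$\deg Z_A\leq d_{16}+d_{17}\leq16.$$
An irreducible variety that spans its ambient space has degree greater than its codimension. So $Z_A$ lies in a hyperplane.

From now on let $k\leq16$ be the least dimension for which the general $Z_A$ lies in a hyperplane. Let $j\geq1$ be the dimension of the space of linear forms vanishing on it. Let $\mathcal F$ be the variety of pairs $(A,[l])$ with $l$ such a form.

*A distinguished vector.* At a general $x\in Z_A$ we have $l=f''(x)c(x)$ with $c(x)\in A$. Move $A$ in the direction $\phi\in\mathrm{Hom}(A,V/A)$, and move $l$ and $x$ with it. Differentiating $\xi|_A=0$ and $lx=0$ gives

$$\dot l\,x=\xi(\phi\,c(x))\qquad(x\in Z_A).\tag{7}$$

So all products of a coordinate of $c(x)$ with a coordinate of $\xi\in A^\perp$ are restrictions of linear forms to $Z_A$. These restrictions span at most $N-1$ dimensions.

The $N-k$ coordinates of $\xi$ are independent functions on the cone over $Z_A$. If a ratio $c_1/c_2$ were not constant, the $2(N-k)$ products $c_1\xi_i,c_2\xi_i$ would satisfy at most one linear relation. This is impossible because $N>2k$. Hence $c(x)$ has a constant direction $v\in A$, and $f''(x)v$ is proportional to $l$ along $Z_A$.

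*The form $l$ depends only on $v$.* If $\phi v=0$, then by (7) we may take $\dot l=0$. Suppose in addition that $\xi\circ\phi=0$ at some general $x\in Z_A$. Then $x$ can be held fixed, so the direction of $v$, which is that of $f''(x)^{-1}l$, is stationary too.

Such $\phi$ span $\mathrm{Hom}(A/v,V/A)$. The general fibre of the map $(A,[l])\mapsto([v],[l])$ on $\mathcal F$ is therefore dense in $\{A:v\in A\}$. Consequently the points $[v]$ fill a variety $\mathcal V$ of dimension $N-k+j-1$. For general $v\in\mathcal V$ there is one form $l_v$, up to a factor, that vanishes on $Z_A$ for all general $A\ni v$.

If $j\geq2$, a general subspace $A'$ of dimension $k-1$ contains a general point $v$ of $\mathcal V$. The varieties $Z_A$ with $A\supset A'$ sweep out $Z_{A'}$, so $l_v$ vanishes on $Z_{A'}$. This contradicts the choice of $k$. So $j=1$, and a general $A$ meets $\mathcal V$ in exactly one point. Thus $\mathcal V=\mathbf PV_0$ for a linear subspace $V_0$ of codimension $\rho=k-1$.

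*The quadratic form.* For a general flag, the map $v\mapsto[l_v]$ agrees with $v\mapsto[f''(x)v]$ on the general hyperplane $V_0\cap\ker\xi$ of $V_0$. So it is induced by a linear map $B:V_0\to V^*$. This map is symmetric on $V_0$, and we extend it to a symmetric form on $V$. By (1), $B(x,v)=0$ for $v\in V_0\cap\ker\xi$. Hence $f'(x)$ is proportional to $Bx$ modulo $V_0^\perp$.

Both $V_0$ and the direction of $B$ on it are determined by $S$, so they can be taken real. With a basis $l_1,\dots,l_\rho$ of $V_0^\perp$ and $Q=\frac12B(x,x)$, we obtain $f=F(l,Q)$ locally. We have $\rho\geq1$, since otherwise $B(x,x)=0$ identically. The variety $\Sigma$ is a rational image of $S$. Its cone is locally parametrized by $(z,u)$, because $z\mu=-2u$. So $\dim\Sigma=\rho$.

Finally, suppose $\Sigma$ lies in a hyperplane. Then all vectors $(x,f'/F_u)$ are $\omega$-orthogonal to a space $T'\supset T$ of dimension $\dim T+1$. For nonzero $(v,l)\in T'$ this says $\xi v=F_u\,lx$, so both $v$ and $l$ are nonzero. The vectors $v$ form a space of codimension $k-2$, which meets a general $A'$ of dimension $k-1$. Then $Z_{A'}$ lies in a hyperplane, contradicting the choice of $k$. ∎

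**5.** Two cases of Theorem 3.2 remain to be examined. Let $\Sigma$ be a slope variety of dimension $\rho\leq15$ that lies in no hyperplane. By Lemma 2.1 we may compute $\mathcal G_{16}$ on $\Sigma$. From $z\mu=-2u$ and $\mu\,dz=dF/F_u-du$ we get

$$\mu\,dz-z\,d\mu=2\,dF/F_u.\tag{8}$$

So at a general $p\in\hat\Sigma$ the functional $\omega(p,\cdot)$ is nonzero on the tangent space. Differentiating (8) shows that $\omega$ has rank 2 there.

For $\rho=2$ we use the affine coordinates $z=(1,s)$, $\mu=(-w,-r)$. Then $w=2u-sr$, and $r$ is the slope $du/ds$ of the level curves of $F$. The Legendrian curves are the solutions of $du=r\,ds$.

**Lemma 5.1.** *In case (ii) of Theorem 3.2, $\rho=2$ and $\Sigma$ is a twin surface.*

**Proof.** Fix a general $p\in\Sigma$. As a Lagrangian subspace through $p$ varies, the partner of $p$ sweeps out a component $\Pi$ of $\Sigma\cap p^\omega$. By (8) this section is smooth at $p$. Its component through $p$ contains the points that merge with $p$ at a fold, so $p\notin\Pi$. A general Lagrangian subspace through $p$ meets $\Pi$ only in the partner. Projecting from $p$ and applying Kleiman's theorem gives $\deg\Pi=1$.

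Regard $\Pi$ as a vector space of dimension $\rho$. These spaces cover $\hat\Sigma$. They depend on only one parameter, since otherwise two general points would lie on one of them and $\Sigma$ would be linear. The points $p$ belonging to a given $\Pi$ therefore fill $\Pi^\omega$. So the spaces $\Pi^\omega$ also cover $\hat\Sigma$, and $\Pi^\omega\neq\Pi$.

Since $\omega$ has rank 2 on the tangent spaces of $\hat\Sigma$, it has rank exactly 2 on $\Pi$. The radical $A=\Pi\cap\Pi^\omega$ has dimension $\rho-2$ and is orthogonal to the tangent spaces along $\Pi$. Differentiating $\omega(A,\Pi)=0$ then shows that the derivative of $A$ lies in $\Pi^\omega$. By symmetry it also lies in $\Pi$. So $A$ is constant and $\hat\Sigma\subset A^\omega$. Hence $A=0$ and $\rho=2$. ∎

**Lemma 5.2.** *If $\deg\Sigma=5$, its monodromy group is not solvable.*

**Proof.** Suppose it is solvable. If $\rho>2$, choose a general isotropic subspace $P$ of dimension $\rho-2$, and project $\Sigma\cap P^\omega$ to $\mathbf P(P^\omega/P)$. The Lagrangian subspaces containing $P$ include general lines of the Lagrangian Grassmannian, so Lemma 3.3 shows that the monodromy is unchanged. The five intersection points remain distinct under the projection. We may therefore assume that $\Sigma$ is an irreducible quintic surface in $\mathbf P^3$.

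This surface is not ruled by Legendrian lines. For if its rulings were $\mu=H_tz$ in general symplectic coordinates, it would be the slope variety of the function whose level sets are the nonsingular quadrics
$$x_3^2+\dots+x_N^2+H_t(z,z)=0,\qquad z=(x_1,x_2).$$
This contradicts Lemma 2.1 and Theorem 3.2(i). So $\Sigma$ contains only finitely many Legendrian lines.

Suppose the group is not doubly transitive. Then the plane sections $\Sigma\cap p^\omega$, $p\in\Sigma$, are reducible. By the Kronecker–Castelnuovo theorem [4], an irreducible surface with a two-dimensional family of reducible plane sections is ruled or is Steiner's quartic. So $\Sigma$ is ruled, and $p^\omega$ contains a ruling $\ell$. As in Lemma 5.1, $\ell^\omega$ is then a ruling, so $\Sigma$ is a twin surface. But twin surfaces have even degree.

The group is therefore the affine group of order 20, whose odd elements are 4-cycles. A general line of a branch divisor with odd monodromy has contact of order at least 4 with $\Sigma$ at some point.

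These points of contact cannot fill $\Sigma$. Otherwise the Legendrian curves $\gamma$ on $\Sigma$ would be asymptotic curves. Then $\gamma''$ would lie in both the tangent plane and $\gamma^\omega$, so the curves would be lines. Thus the points of contact form a curve $E$, possibly reducible, and every Legendrian line meeting $E$ has contact of order at least 4 there.

A general pencil of Legendrian lines has $\deg E$ odd branch points. Its local monodromies generate the group and have product 1. So $\deg E$ is even and positive. Moreover, a Legendrian line through two points of $E$ lies on $\Sigma$, so there are only finitely many such lines.

Let $e$ be a general point of a component of $E$ that is not a Legendrian line. Then the plane $e^\omega$ meets $E$ only at $e$. The intersection multiplicity is the order of the skew function $\omega(e(t),e(t_1))$ along $t=t_1$, which is odd. This contradicts the parity of $\deg E$. So $E$ consists of at least two Legendrian lines. They meet, since two skew lines have infinitely many Legendrian transversals.

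Choose symplectic coordinates in which two of them are the lines at infinity of the planes $s=0$ and $r=0$. In the variables $(s,u,r)$, the Legendrian lines meeting them are the orbits of $\partial_r$ and of $\partial_s+r\partial_u$. The quintic equation $\Phi$ of $\Sigma$ has degree at most 1 along these orbits. So $\Phi=a(s,u)+r\,b(s,u)$, with

$$a_{ss}=0,\qquad2a_{su}+b_{ss}=0,\qquad a_{uu}+2b_{su}=0,\qquad b_{uu}=0.$$

Differentiating once more shows that all third derivatives of $a$ and $b$ vanish. Hence $\Phi$ is a combination of
$$1,\ s,\ u,\ su,\ u^2,\ r,\ rs,\ ru,\ rs^2,\ rsu.$$
With $u=(w+sr)/2$, each of these has degree at most 4 in $(s,r,w)$. This is a contradiction. ∎

**Proof of Theorem 1.1.** Sufficiency is Theorem 2.2. Conversely, suppose a finite algorithm exists. Lemma 3.1 and Theorem 3.2 give $d_{16},d_{17}\leq8$. Theorem 4.1 then gives a representation whose slope variety spans $\mathbf P^{2\rho-1}$ and has codimension $\rho-1$. By Lemma 2.1,
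$$\rho\leq\deg\Sigma=d_{16}.$$

In case (a), $d_{16}=1$, so $\rho=1$. In case (b), a primitive 2-group has degree 2. So either $d_{16}\leq2$, or $d_{16}=4$ and Lemma 5.1 applies. In case (c), Theorem 3.2 and Lemmas 5.1 and 5.2 leave degree at most 4 and the twin surfaces of degrees 6 and 8. ∎

**Remark 5.3.** The last paragraph applies to any given representation of order 2. If a finite algorithm exists, its slope variety is a surface, which is a plane in case (a) and satisfies the stated condition in cases (b) and (c). So the criteria can be tested on whichever representation of order 2 is at hand.

**6.** We apply the theorem to decision criteria under risk. Let $s=cx$ be the mean and $u=\frac12xCx$ half the variance, with $c\neq0$ and $C$ positive definite. A criterion depending on $s$ and $u$ has a representation of order 2, with $l_1=1$ and $l_2=cx$. Its slope variety is the differential equation of its indifference curves, and its degree is found by substituting $u=(w+sr)/2$.

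Table 1 lists examples for $n\geq32$. There $\gamma>0$, $k$ denotes a nonzero constant, $0\notin\Omega$, and $s>0$ where needed.

**Table 1**

| Criterion | Slope variety | Degree | Roots needed |
|---|---|---|---|
| $s-\gamma u$ | $r=k$ | 1 | none |
| $s-\gamma u^{1/2}$ | $r^2=ku$ | 2 | square roots |
| $\log s-\gamma u$ | $rs=k$ | 2 | square roots |
| $s^\theta/u^{1/2}$, $0<\theta<1$ | $rs=2\theta u$ | 2 | square roots |
| $s-\gamma u^{3/2}$ | $r^2u=k$ | 4, twin | square roots |
| $s-\gamma u^2$ | $ru=k$ | 3 | square and cube roots |
| $s-\gamma u^{5/2}$ | $r^2u^3=k$ | 8, twin | square and cube roots |
| $s-\gamma u^3$ | $ru^2=k$ | 5 | no finite algorithm |

The first two rows are the nondegenerate concave quadratic and the homogeneous criterion of [10]. They belong to a family that can now be decided completely.

**Corollary 6.1.** *Let $n\geq32$, $0\notin\Omega$, $\gamma>0$ and $\theta\geq1$, with $c$ and $C$ as above. The function $cx-\gamma(xCx)^{\theta/2}$ has a finite algorithm with arbitrary roots exactly for*

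$$\theta\in\left\{1,\ \tfrac54,\ \tfrac43,\ \tfrac32,\ \tfrac53,\ \tfrac74,\ 2,\ \tfrac73,\ \tfrac52,\ 3,\ 4,\ 5\right\}.$$

*Square roots suffice exactly for $\theta\in\{1,\frac32,2,3\}$, and no roots are needed exactly for $\theta=2$.*

**Proof.** The indifference curves satisfy $ru^{\theta/2-1}=k$. This defines an algebraic surface only if $\theta$ is rational. Write $\theta/2-1=a/b$ in lowest terms with $b>0$. The surface $r^bu^a=k^b$ has degree $b+2a$ if $a\geq0$, and degree $b$ if $a<0$.

It is ruled by the lines $r=r_0$, $u=u_0$. The Legendrian line $u=\alpha s^2+\beta s+\chi$, $r=2\alpha s+\beta$ meets such a ruling exactly when
$$r_0^2=\beta^2-4\alpha\chi+4\alpha u_0.$$
So the $\omega$-orthogonal of the ruling is the line $r=-r_0$, $u=u_0$. Thus the surface is a twin surface exactly when $b$ is even. Theorem 1.1 and Remark 5.3 give the lists. ∎

The bound $\rho\leq4$ is attained. Let $Q$ be positive definite in homogeneous coordinates, and take
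$$f=\frac{l_1^2-l_2^2-l_3^2-l_4^2}{Q}\quad\text{on the set}\quad l_1>(l_2^2+l_3^2+l_4^2)^{1/2}.$$
The square root of $f$ is a positive concave function divided by a positive convex one, so $f$ is pseudoconcave. Its slope variety is the Segre variety $\mathbf P^1\times\mathbf P^3$, of degree 4. The four critical points on a general $M$ are independent eigenvectors of a pencil of quadrics. By Lemma 2.1, a representation of order $\rho$ would put them in a space of dimension $\rho$. So none of order 3 exists.

Finally, the theorem fails for $n=2$. On the positive quadrant, $-x_1^k-x_2^k$ can be maximized on every polygon by extracting roots of order $k-1$. Its maximizer on a general line has algebraic degree $k-1$, which exceeds 8 for large $k$. The least dimension in which Theorem 1.1 holds remains to be determined.
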